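# On Identifying Causal Contributions from Multiple Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-Shapley value divides a causal effect among $n$ features by combining $2^n$ interventional means. Under hidden confounding, some of these means can only be learned from experiments. In this paper, we ask when $m$ given observational and experimental data sets identify the do-Shapley values. First, we show that it is necessary and sufficient to identify the coalitions of at most $\log_2(m+1)$ features, and that this bound is optimal for every $m$. Next, we determine the complexity of the question: non-identifiability is complete for polynomial time with $O(\log^2 L)$ nondeterministic bits, where $L$ is the input length. It can therefore be decided in time $L^{O(\log L)}$, but not in time $L^{o(\log L)}$ unless the Exponential Time Hypothesis fails. Finally, we bound the number of experiments needed from both sides by one graphical parameter. The results hold for each single contribution or for the whole vector, as stated, over any finite domains.

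## 1. Introduction

Attributing an effect to its causes requires knowing what different interventions would have done. The do-Shapley value (Heskes et al., 2020; Jung et al., 2022) averages the effect of fixing one feature over all coalitions of other fixed features. Jung et al. (2022) noted that merely checking whether all these effects are identifiable appears to take exponential time. They called the check *feasible* if it runs in polynomial time, and gave a feasible sufficient condition for observational data. Witter et al. (2026) then showed that, for observational data, only single features need checking.

When the check fails, the usual remedy is to add experiments. This raises the question "*do the experiments that were run determine the contribution of each cause?*" The answer depends strongly on the graph.

**Example 1.** *A retailer runs $d$ campaigns. Campaign $C_a$ affects revenue $Y$ through an engagement score $E_a$, and is targeted using unrecorded information: $C_a\to E_a\to Y$ and $C_a\leftrightarrow E_a$. Two data sets identify all contributions: the observational log, and one trial that randomizes every campaign. If each $E_a$ is also confounded with $Y$, then $3^d$ data sets are necessary (Sec. 5).*

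Whether a list of experiments identifies *one* coalition can be decided in polynomial time (Lee et al., 2019; Kivva et al., 2022). This leaves exponentially many coalitions, and with three data sets it is already not enough to check single features. Our contributions are the following.

1. [Sec. 3] We prove that, with $m$ data sets, any failure of identification shows up in a coalition of size at most $\lfloor\log_2(m+1)\rfloor$. The bound is optimal, and depends neither on the graph nor on the sizes of the experiments.

2. [Sec. 4] We prove that non-identifiability is $\beta_2\mathrm P$-complete. Under the Exponential Time Hypothesis (ETH), the problem is thus neither feasible nor NP-hard, and our quasi-polynomial test is optimal up to a constant factor in the exponent.

3. [Sec. 5] We define a parameter $\kappa$ of the graph such that the least number of data sets needed lies between $2^\kappa$ and $\sum_{s\le\kappa}\binom ns$.

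All proofs are in the appendix.

## 2. Preliminaries

**Notation.** Let $\mathbf V$ be a set of $n$ features, $Y$ the outcome, and $\mathbf W:=\mathbf V\cup\{Y\}$. The causal graph $G$ on $\mathbf W$ has directed and bidirected edges and no directed cycle. The outcome has at least one parent and no children. For $C\subseteq\mathbf W$, $G[C]$ is the induced subgraph, and $\mathrm{pa}(C)$ is the set of vertices with a child in $C$; it may intersect $C$. A nonempty set is *connected* if its own bidirected edges connect it. The maximal connected subsets of $C$ are its *C-components*, or simply *components*.

**Structural Causal Models.** A *model* is a structural causal model compatible with $G$ (Pearl, 2000), with one independent latent variable for each vertex and each bidirected edge. Every observed variable has a fixed finite domain with at least two values, and $Y$ is real-valued. We assume $P(\mathbf w)>0$ for all $\mathbf w$.

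**Causal Effect Identification.** The C-factor $Q[C](\mathbf w):=P(\mathbf w_C\mid do(\mathbf w_{\mathbf W\setminus C}))$ is a positive function of $\mathbf w_{C\cup\mathrm{pa}(C)}$. We use two results of Tian & Pearl (2003).

- **(Q1)** $Q[C]$ is the product of $Q[D]$ over the components $D$ of $C$, and each factor is computable from $Q[C]$.
- **(Q2)** If $C'\subseteq C$ contains its ancestors in $G[C]$, then $Q[C']=\sum_{\mathbf w_{C\setminus C'}}Q[C]$.

A *hedge* for a connected set $D$ is a connected set $F\supsetneq D$ all of whose vertices have a directed path to $D$ in $G[F]$. The notion is due to Shpitser & Pearl (2006), and this formulation to Akbari et al. (2022).

**do-Shapley Value.** Fix feature values $\mathbf v$ and let $\nu(S):=\mathsf E[Y\mid do(\mathbf v_S)]$. The do-Shapley value of feature $i$ is

$$\phi_i:=\sum_{S\subseteq\mathbf V\setminus\{i\}}\frac1n\binom{n-1}{|S|}^{-1}\{\nu(S\cup\{i\})-\nu(S)\}.\tag{1}$$

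We write $\phi$ for the vector of all $\phi_i$.

A set $A\ni Y$ is *rooted* if each of its vertices has a directed path to $Y$ in $G[A]$. Its *boundary* is $\partial A:=\mathrm{pa}(A)\setminus A$. Let $A(S)$ be the rooted set of vertices having a directed path to $Y$ that avoids $S$. For rooted $A$,

$$A(S)=A\iff\partial A\subseteq S\subseteq\mathbf V\setminus A.\tag{2}$$

These intervals are the coalition classes of Parafita et al. (2025) and Witter et al. (2026). By (Q2),

$$\nu(S)=\mu(A(S)),\qquad\mu(A):=\sum_{\mathbf w_A}y\,Q[A](\mathbf w_A,\mathbf v_{\mathbf V\setminus A}).\tag{3}$$

### 2.1. Problem Definition

A *regime* is a set $X\subseteq\mathbf V$. Its data are $Q[\mathbf W\setminus X]$, the joint distribution of the other variables under each setting of $X$. The regime $\emptyset$ is observational. A *design* $\mathcal X$ is a list of $m\ge1$ regimes.

**Definition 1 (Identifiability from a design).** A quantity is *identifiable* from $\mathcal X$ if it takes the same value in any two models that have the same data in every regime of $\mathcal X$.

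Given $(G,\mathcal X)$, the task is to decide whether $\phi_i$, or $\phi$, is identifiable. Jung et al. (2022, Def. 2) require every $\nu(S)$ to be identifiable. Def. 1 is applied to the sum (1) itself, so our negative results must also exclude cancellation between its terms.

## 3. Identification of the do-Shapley from Experiments

We first reduce the problem to a statement about the graph.

**Definition 2 (Cover).** A regime $X$ *covers* a connected set $D$ if $X\cap D=\emptyset$ and $X$ meets every hedge for $D$. A connected set is *covered* if some regime of the design covers it. A rooted set is *covered* if all its components are.

Covering can be tested by the procedure of Tian & Pearl (2003); see also Akbari et al. (2022). Start from $T=\mathbf W\setminus X\supseteq D$. Alternately replace $T$ by the ancestors of $D$ in $G[T]$, and by the component of $T$ containing $D$. The limit contains every hedge that avoids $X$, and is either $D$ or such a hedge. So $X$ covers $D$ exactly when the limit is $D$. In that case (Q1) and (Q2) compute $Q[D]$ along the way. Thus Eq. (3) identifies $\mu(A)$ for every covered $A$.

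**Theorem 1 (No Cancellation).** *Let $c_A$ be real constants indexed by rooted sets. Then $\sum_Ac_A\mu(A)$ is identifiable if and only if every $A$ with $c_A\neq0$ is covered. In particular, $\phi_i$ is identifiable if and only if every rooted $A$ with $i\in\mathrm{pa}(A)$ is covered.*

A parent of $Y$ lies in $\mathrm{pa}(A)$ for every rooted $A$. Hence its value is identifiable exactly when $\phi$ is, and exactly when all rooted sets are covered.

There may be $2^n$ rooted sets. The following notion isolates those that matter.

**Definition 3 (Critical pair).** Let $D$ be a component of a rooted set $A$. The pair $(A,D)$ is *critical* if, for each $j\in\partial A$, there is a hedge for $D$ inside $A\cup\{j\}$.

This definition does not refer to a design. Nevertheless, every failing design fails at a critical pair.

**Lemma 1 (Maximal failures are critical).** *If $A$ is a maximal uncovered rooted set and $D$ is an uncovered component of $A$, then $(A,D)$ is critical.*

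For $T\subseteq\partial A$, the set $A\cup T$ is rooted. Let $D_T$ be its component containing $D$.

**Lemma 2 (Shattering).** *If $(A,D)$ is critical and $T\ne T'$ are subsets of $\partial A$, then no regime covers both $D_T$ and $D_{T'}$.*

A design can therefore push its first failure to a large coalition only by spending exponentially many regimes. Say that $S$ *blocks* $i$ if every directed path from $i$ to $Y$ meets $S\setminus\{i\}$; equivalently, $i\notin\mathrm{pa}(A(S))$.

**Theorem 2 (Logarithmic Criterion).** *Let $\mathcal X$ have $m$ regimes, and let $k:=\lfloor\log_2(m+1)\rfloor$.*

1. *$\phi_i$ is identifiable if and only if $\nu(S)$ is identifiable for every $S$ with $|S|\le k$ that does not block $i$. The vector $\phi$ is identifiable if and only if $\nu(S)$ is identifiable for every $S$ with $|S|\le k$.*
2. *For every $m$, there are a graph and a design of at most $m$ regimes that identify every $\nu(S)$ with $|S|<k$, but no $\phi_i$.*
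3. *If $\mathcal X$ is closed under unions, statement 1 holds with $k$ replaced by $1$.*

Thus single features suffice for two data sets, pairs for six, and triples for fourteen.

**Remark 1.** *Of the weights in Eq. (1), the proofs use only that they are positive. All our results therefore also hold for the Banzhaf value.*

### 3.1. Relation with Other Work

Table 1 lists the closest results.

| | Data | Coalitions checked | Complexity |
|---|---|---|---|
| Jung et al. (2022) | observational | none (sufficient condition) | polynomial |
| Witter et al. (2026) | observational | size $1$ | polynomial |
| General identification, term by term | any design | all classes | exponential |
| **This paper** | any design | size $\le\log_2(m+1)$ | quasi-polynomial, optimal under ETH |

Table 1: Tests for identifiability of the do-Shapley values.

**Observational Criteria.** Witter et al. (2026) prove that observational data identify all coalition values once they identify the singleton values. This is the case $\mathcal X=\{\emptyset\}$ of the vector statement in Thm. 2. They also compute the coefficient of each class in $\phi_i$, whose signs we use in Thm. 1.

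**General Identification.** For a single interventional distribution, necessity of covering is the completeness theorem of Lee et al. (2019) and Kivva et al. (2022). Thm. 1 extends it to signed sums of means over prescribed domains. Its proof adapts the parameters of the nested Markov model (Evans & Richardson, 2019) and the perturbation of the uniform distribution in Evans (2018). We use a parameter for every connected set, including those that observations do not identify. Thm. 2(3) includes the setting of Bareinboim & Pearl (2012), where all subsets of a fixed set are available as experiments.

**Experimental Design.** Kandasamy et al. (2019) seek a smallest set of interventions identifying all effects on all variables. Akbari et al. (2022) minimize the cost of identifying one effect, which they express as hitting all hedges and prove NP-hard. The do-Shapley lies between these targets, with all interventions but one outcome. Our hardness result concerns *verifying* a given design, which is easy for one effect.

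**Limited Nondeterminism.** The counting in Lemma 2 resembles the bound $\log_2m$ on the VC dimension of $m$ sets. Papadimitriou & Yannakakis (1996) showed that computing the VC dimension is complete for a class with limited nondeterminism. Their result is the model for the next section.

## 4. Feasibility of Identification

Thms. 1 and 2 give the following test.

**Algorithm 1** `do-Shapley-ID`$(G,\mathcal X,i)$

1. **for** each $S$ with $|S|\le\log_2(m+1)$ that does not block $i$ **do**
2. &emsp;**if** some component of $A(S)$ is covered by no $X\in\mathcal X$, **return** "not identifiable"
3. **return** "identifiable"

It runs in time $n^{\lfloor\log_2(m+1)\rfloor}\,\mathrm{poly}(n,m)$. Identification is therefore feasible for a bounded number of data sets. By Thm. 2(3), it is also feasible for union-closed designs.

To classify the general case, we use the class $\beta_2\mathrm P$ (Kintala & Fischer, 1980; Díaz & Torán, 1990). It consists of the problems whose yes-instances of length $L$ have certificates of $O(\log^2L)$ bits that can be verified in polynomial time.

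**Theorem 3 (Complexity).** *Given $G$, an explicit list $\mathcal X$ and a feature $i$, deciding that $\phi_i$ is not identifiable is $\beta_2\mathrm P$-complete under polynomial-time many-one reductions. The same holds for $\phi$. Hardness persists when every feature has exactly one child and $\mathcal X$ is closed under subsets.*

The ETH (Impagliazzo & Paturi, 2001) implies that 3-SAT on $\lambda$ variables cannot be solved in time $2^{o(\lambda)}$.

**Corollary 1 (Feasibility).** *On inputs of length $L$, identifiability can be decided in time $L^{O(\log L)}$. Under the ETH, it cannot be decided in time $L^{o(\log L)}$, and it is neither NP-hard nor coNP-hard.*

The obstacle to hardness is Lemma 2 itself. A graph with many independent ways to fail tends to require so many regimes that every short design fails. Our reduction avoids this with rows of $N$ features that can be cut in $N$ places, where one intervention handles all the cuts of a row at once. About $2^{k+1}$ regimes then leave $N^k$ candidate failures. The search for a hedge evaluates a Boolean circuit on the positions of the cuts.

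## 5. Experimental Design for the do-Shapley

We now let the analyst choose the design. Let $m^*(G)$ be the least number of regimes that identify $\phi$, and define

$$\kappa(G):=\max\{|\partial A|:(A,D)\text{ is a critical pair}\}.$$

Critical pairs exist, because $A(\emptyset)$ has empty boundary.

**Theorem 4 (Number of Experiments).** *The design $\{\partial A:(A,D)\text{ critical}\}$ identifies $\phi$. With $\kappa=\kappa(G)$,*

$$2^{\kappa}\le m^*(G)\le\sum_{s=0}^{\kappa}\binom ns.\tag{4}$$

*For all $1\le\kappa\le n$, some graph attains the lower bound. If $\kappa$ divides $n$, some graph has $m^*(G)=(n/\kappa+1)^\kappa$, which is within a factor $e^\kappa$ of the upper bound.*

**Corollary 2 (Small experiments suffice).** *If some $m$ regimes, of any sizes, identify $\phi$, then so does the design of all regimes with at most $\log_2m$ features.*

In Example 1, the first graph has $\kappa=1$ and $m^*=2$. The second has $\kappa=d$ and $m^*=3^d$.

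**Remark 2 (Adaptivity).** *For each $G$, there is a single model in which every non-identifying design leaves $\phi$ undetermined. Choosing each regime after seeing the data of earlier ones therefore cannot reduce the worst-case number below $m^*(G)$.*

## 6. Conclusion

We determined when a list of experiments identifies causal contributions. With $m$ data sets, coalitions of size at most $\log_2(m+1)$ decide the question (Thm. 2). The resulting quasi-polynomial test is optimal under the ETH (Thm. 3), and the same argument bounds the number of experiments required (Thm. 4). These results concern exact identification from population distributions, with all variables recorded. They do not rule out approximating the values from fewer experiments.

# Appendix

## A. Proofs

We repeatedly use the following observation.

**Lemma S.1.** *Let $X$ cover $D'$, and let $D\subseteq D'$ be connected. Every hedge $F$ for $D$ that avoids $X$ is contained in $D'$.*

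*Proof.* Otherwise $F\cup D'$ is a hedge for $D'$ that avoids $X$. □

### A.1. Proofs from Section 3

For Thm. 1, we first let all variables take values in $\{\pm1\}$. Write $\mathbf w^C:=\prod_{c\in C}w_c$ and $Z_C:=2^{|C|}Q[C]$, with $Z_\emptyset=1$.

For connected $D$, call $D\setminus\mathrm{pa}(D)$ its set of *sinks*; it is nonempty. Let $\mathcal E_D$ be the space of functions $\mathbf w^D\theta(\mathbf w_{\mathrm{pa}(D)})$ with $\theta$ arbitrary. These are exactly the functions of $\mathbf w_{D\cup\mathrm{pa}(D)}$ that are odd in each sink.

Let $q_D\in\mathcal E_D$ be the part of $Z_D$ that is odd in each sink. It is obtained by subtracting the average over each sink in turn. By (Q2), averaging $Z_D$ over a set $H$ of sinks gives $Z_{D\setminus H}$. Hence

$$q_D=\sum_{H\subseteq D\setminus\mathrm{pa}(D)}(-1)^{|H|}Z_{D\setminus H}.\tag{A.1}$$

By (A.1), (Q1) and induction on $|C|$, there are integers $n_{C,\mathcal F}$, independent of the model, such that

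$$Z_C=\prod_{D\text{ component of }C}q_D+\sum_{\mathcal F}n_{C,\mathcal F}\prod_{D\in\mathcal F}q_D.\tag{A.2}$$

Here $\mathcal F$ ranges over families of pairwise disjoint connected sets whose union is a proper subset of $C$.

**Lemma S.2 (The parameters are free).** *Every family $(q_D\in\mathcal E_D)_{D\text{ connected}}$ that is sufficiently close to zero arises from a model.*

*Proof.* Start from small functions $\gamma_D=\mathbf w^D\theta_D(\mathbf w_{\mathrm{pa}(D)})$. For each pair $(D,p)$ with $p\in\{\pm1\}^{\mathrm{pa}(D)}$, choose a bidirected spanning tree of $D$. Give each tree edge a fresh independent uniform sign, stored in the latent variable of that edge. For $c\in D$, let $\chi_{D,p,c}$ be the product of these signs over the tree edges at $c$. Choose reals $\alpha_{D,p,c}$, for $c\in D$, with absolute value $|\theta_D(p)|^{1/|D|}$ and product $\theta_D(p)$.

Given its parents and the edge latents, let variable $c$ equal $w_c$ with probability $(1+w_cg_c)/2$, where

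$$g_c:=\sum_{(D,p):\,c\in D}\alpha_{D,p,c}\,\chi_{D,p,c}\,\mathbb 1[\mathbf w_{\mathrm{pa}(c)}=p_{\mathrm{pa}(c)}].$$

For small $\gamma$ we have $|g_c|<1$, so this is a positive model, with $Z_C=\mathsf E\prod_{c\in C}(1+w_cg_c)$.

In a term of the expanded product, each $c\in C$ selects either $1$ or a pair $(D,p)$. The expectation vanishes unless every sign appears an even number of times. As the trees are connected, a pair selected by one vertex must then be selected by all of $D$. The indicators force $p=\mathbf w_{\mathrm{pa}(D)}$, and the pair contributes $\gamma_D$. Therefore

$$Z_C=\sum_{\mathcal F}\prod_{D\in\mathcal F}\gamma_D,$$

summed over all families of pairwise disjoint connected subsets of $C$.

Take $C=D$ and keep the part that is odd in each sink. This gives $q_D=\gamma_D+R_D$, where $R_D$ is an $\mathcal E_D$-valued polynomial in $(\gamma_{D'})_{D'\subsetneq D}$ with no constant term. Solving in order of increasing $|D|$ expresses $\gamma$ as a polynomial in $q$ that vanishes at zero. Hence every small $q$ is attained. □

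**Lemma S.3 (A regime sees only what it covers).** *The data of $X$ are determined by the functions $q_D$ with $D$ covered by $X$.*

*Proof.* Call $C$ *good* if $X$ covers all its components. The set $\mathbf W\setminus X$ is good, since a connected proper superset of one of its components must meet $X$. We show by induction on $|C|$ that $Z_C$ is determined for good $C$. The empty case is trivial, and the disconnected case follows from (Q1).

If $C$ is connected, then $q_C$ is given. By (A.1), it suffices to show that $C\setminus H$ is good for each nonempty set $H$ of sinks. Suppose a component $D$ of $C\setminus H$ has a hedge $F$ avoiding $X$. Lemma S.1 gives $F\subseteq C$. No vertex of $H$ has a directed path to $D$ in $G[C]$, so $F\subseteq C\setminus H$. This contradicts the maximality of $D$. □

**Proof of Theorem 1.** Sufficiency was shown after Def. 2. For necessity, split the sum as $\Phi_{\rm cov}+\Phi_{\rm unc}$ over covered and uncovered sets. Let $A$ be maximal among the uncovered sets with $c_A\neq0$. Let $D_1,\dots,D_r$ be its components, with $D_1$ uncovered.

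By Lemma S.2, for all small $t_1,\dots,t_r$ there is a model with

$$q_{D_l}=t_l\,\mathbf w^{D_l}\,\mathbb 1[\mathbf w_{\mathrm{pa}(D_l)}=\mathbf v_{\mathrm{pa}(D_l)}]\quad(1\le l\le r),$$

and all other $q_D$ equal to zero. By (A.2), the monomial $t_1\cdots t_r$ can occur in $Z_{A'}$ only if $A'\supseteq A$. Its coefficient in $Z_A$ is $\mathbf w^A\,\mathbb 1[\mathbf w_{\mathrm{pa}(A)}=\mathbf v_{\mathrm{pa}(A)}]$. Since $A\setminus\{Y\}\subseteq\mathrm{pa}(A)$, Eq. (3) shows that its coefficient in $\mu(A)$ is $\pm2^{1-|A|}$. By maximality of $A$, its coefficient in $\Phi_{\rm unc}$ is $\pm2^{1-|A|}c_A\ne0$.

So two of these models, differing only in $t_1$, have different values of $\Phi_{\rm unc}$. By Lemma S.3 they have the same data, and therefore the same $\Phi_{\rm cov}$. The sum is not identifiable.

For general domains, map each domain onto $\{\pm1\}$, sending only the largest value of $Y$ to $+1$. Use the two binary models for the image of $\mathbf v$. Let each variable compute its sign from the signs of its parents, and then draw a value uniformly among those with that sign. Positivity and equality of the data are preserved. Every $\mu(A)$ is transformed by the same nonconstant affine map, so the two sums still differ.

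Finally, write $\phi_i=\sum_Ac_A\mu(A)$ using Eqs. (1)–(3).

- If $i\in\partial A$, every coalition in the class of $A$ contains $i$, so $c_A>0$.
- If $i\in A$, none contains $i$, so $c_A<0$.
- Otherwise the class splits into pairs $S,S\cup\{i\}$ with opposite coefficients, so $c_A=0$.

As $\mathrm{pa}(A)=\partial A\cup(A\setminus\{Y\})$, this proves the last statement. □

**Proof of Lemma 1.** Let $j\in\partial A$. By maximality, $A\cup\{j\}$ is covered, so some $X\in\mathcal X$ covers $D_{\{j\}}$. This $X$ avoids $D$ but does not cover it, so some hedge $F$ for $D$ avoids $X$. By Lemma S.1, $F\subseteq D_{\{j\}}\subseteq A\cup\{j\}$. □

**Proof of Lemma 2.** For each $j\in\partial A$, fix a hedge $F_j\subseteq A\cup\{j\}$ for $D$. It contains $j$, because $D$ is a component of $A$.

Let $X$ cover $D_T$. If $j\in T$, then $F_j$ is a connected subset of $A\cup T$ containing $D$. So $F_j\subseteq D_T$, and $F_j$ avoids $X$. If $j\notin T$, then $F_j\not\subseteq D_T$, so $F_j$ meets $X$ by Lemma S.1. Thus

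$$T=\{j\in\partial A:F_j\cap X=\emptyset\},$$

and $X$ determines $T$. □

**Proof of Theorem 2.** *Statement 1.* Necessity follows from Thm. 1. Conversely, suppose $\phi_i$ is not identifiable. By Thm. 1, there is an uncovered rooted $A_0$ with $i\in\mathrm{pa}(A_0)$. Enlarge it to a maximal uncovered rooted set $A$, and let $D$ be an uncovered component. The pair $(A,D)$ is critical by Lemma 1.

For each nonempty $T\subseteq\partial A$, maximality implies that $D_T$ is covered. By Lemma 2, these sets require different regimes. Hence $2^{|\partial A|}-1\le m$, that is, $|\partial A|\le k$.

Put $S=\partial A$, so that $A(S)=A$. Then $S$ does not block $i$, and $\nu(S)$ is not identifiable by Thm. 1. The statement for $\phi$ follows, since a parent of $Y$ is never blocked.

*Statement 2.* Take $k$ features, each with $j\to Y$ and $j\leftrightarrow Y$. Let $\mathcal X$ consist of the $2^k-1\le m$ proper subsets of $\mathbf V$. Each $\nu(S)$ with $|S|<k$ is given directly. Every $\{j,Y\}$ is a hedge for $\{Y\}$, so only the missing regime $\mathbf V$ covers $\{Y\}$. By Thm. 1, no $\phi_i$ is identifiable.

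*Statement 3.* Take $(A,D)$ as in statement 1, and suppose $j\neq j'$ lie in $\partial A$. Let $X,X'\in\mathcal X$ cover $D_{\{j\}}$ and $D_{\{j'\}}$, respectively. Their union avoids $D$. By Lemma S.1, a hedge for $D$ avoiding $X\cup X'$ lies in $D_{\{j\}}\cap D_{\{j'\}}\subseteq A$. This is impossible, since $D$ is a component of $A$. So $X\cup X'\in\mathcal X$ covers $D$, a contradiction. Hence $|\partial A|\le1$. □

### A.2. Proofs from Section 4

**Proof of Theorem 3.** For membership, guess the coalition $S$ in Algorithm 1. This takes $O(\log^2L)$ bits, and the check takes polynomial time.

For hardness, we first transform the certificates, then construct a graph and a design, and finally prove correctness in four claims.

**The circuit.** Take a problem in $\beta_2\mathrm P$ and an instance of length $\lambda$. In polynomial time we can construct a Boolean circuit that is satisfiable exactly for yes-instances. It has $k^2$ input bits, where $4\le k=O(\log\lambda)$. Push all negations to the inputs, and divide the bits into $k$ groups of $k$.

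We encode each group in unary, a standard device (Abrahamson et al., 1995). Put $N=2^k$, identify $[N]$ with $\{0,1\}^k$, and introduce new inputs $\zeta_{r,\ell}$ for $r\in[k]$ and $\ell\in[N]$. Replace the literal "bit $d$ of group $r$ equals $\epsilon$" by the AND of those $\zeta_{r,\ell}$ for which bit $d$ of $\ell$ differs from $\epsilon$. If row $r$ of $\zeta$ has its only zero at $\ell_r$, this AND is the value of the literal at $\ell_r$.

The new circuit is monotone. The instance is therefore a yes-instance if and only if

$$\text{the circuit accepts some }\zeta\text{ with at least one zero in every row.}\tag{$*$}$$

We may assume that AND gates have two incoming wires, that OR gates have one or two, and that every gate has at most two outgoing wires. Each wire leaves an input or a gate, and enters exactly one gate. The exception is the output wire $o$, which leaves a gate and enters none.

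**The graph.** Vertices named $u$ are *spacers* and have no bidirected edges.

- *Rows.* For $r\in[k]$, add the bidirected path
$$Y\leftrightarrow p_{r,1}\leftrightarrow\cdots\leftrightarrow p_{r,N}\leftrightarrow x_r.$$
For $\ell\in[N]$, add $z_{r,\ell}\to u_{r,\ell}\to p_{r,\ell}\to x_r\to Y$ and $z_{r,\ell}\leftrightarrow Y$.

- *Wires.* For a wire $e$ leaving input $(r,\ell)$, add a segment $a_e\to b_e\to u_e$ and the edge $b_e\leftrightarrow z_{r,\ell}$. For a wire $e$ leaving a gate, add a segment $a_e\to b_e\to s_e\to u_e$ and the edge $s_e\leftrightarrow Y$.

- *Spine.* Join all wire segments into one directed path that starts with the segment of $o$ and ends with an edge into $Y$. Write $x_0:=a_o$ for its first vertex, and add $x_0\leftrightarrow Y$.

- *Gates.* For an OR gate, add $x_0\leftrightarrow a_{e'}\leftrightarrow b_e$ for each incoming $e'$ and outgoing $e$. For an AND gate with incoming $e',e''$, add $x_0\leftrightarrow a_{e'}\leftrightarrow a_{e''}$, and add $a_{e''}\leftrightarrow b_e$ for each outgoing $e$.

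Every feature has exactly one child, and the graph is acyclic. The *block* of a gate consists of the $a$-vertices of its incoming wires and the $b$-vertices of its outgoing wires. Blocks are disjoint and have at most four vertices. The only bidirected neighbor of a block outside it is $x_0$.

**The design.** Let $K:=\{x_0,x_1,\dots,x_k\}$ and

$$\mathcal X:=\{X:X\subsetneq K\}\cup\{X\subseteq\mathbf V:|X|\le4\}.$$

The design is closed under subsets, and each regime has at most $k$ features. The whole construction takes time polynomial in $2^k$ and the size of the original circuit.

We take $i=x_1$, a parent of $Y$. By Thm. 1, it remains to show that an uncovered rooted set exists if and only if $(*)$ holds. In Claims 1–3, $D$ is a component of a rooted set $A$.

**Claim 1.** *If $Y\notin D$, then $D$ is covered.*

Since $Y\in A$, the set $D$ contains no bidirected neighbor of $Y$. So $D$ is a spacer, a single $b_e$ of an input wire, a subpath of a row's bidirected path, or a subset of a block. In each case it has at most four bidirected neighbors outside itself, all of them features. These form a regime that meets every hedge for $D$.

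**Claim 2.** *If $Y\in D$, then every hedge $F$ for $D$ meets $K\setminus D$.*

Choose $f\in F\setminus D$ whose child lies in $D$. As $F$ is connected, neither $f$ nor its child is a spacer. Thus $f$ lies in $K$, is some $p_{r,\ell}$, or lies in a block. In the first case we are done.

If $f=p_{r,\ell}$, then $x_r\in D$. The only bidirected path from $x_r$ to $Y$ contains $f$. So $f\in D$, a contradiction.

If $f$ lies in a block, then $x_0\in F$ by connectedness. Suppose $x_0\in D$. Since $A$ is rooted, it then contains the whole spine, and so every block lies in $D$. This contradicts $f\notin D$. Hence $x_0\in F\setminus D$.

**Claim 3.** *If $Y\in D$, $D\cap K=\emptyset$, and some hedge $F$ for $D$ contains $x_0$, then $(*)$ holds.*

Set $\zeta_{r,\ell}=1$ exactly when $z_{r,\ell}\in D$. If row $r$ had no zero, rootedness would put all $p_{r,\ell}$ and $x_r$ in $A$, and then $x_r\in D$. So every row has a zero.

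We show, by induction along the circuit, that $a_e\in F$ implies that wire $e$ is true on $\zeta$. Since $x_0\notin D$, the set $D$ meets no block. Thus $a_e\notin D$, and its only child $b_e$ must lie in $F$.

- Suppose $e$ leaves input $(r,\ell)$. The child of $b_e$ is a spacer, which is not in $F$, so $b_e\in D$. Its only bidirected neighbor $z_{r,\ell}$ is then in $D$, and $e$ is true.
- Suppose $e$ leaves a gate. A bidirected path in $F$ joins $b_e$ to $x_0$ through the block. It passes through at least one incoming $a$-vertex for an OR gate, and through both for an AND gate. By induction, $e$ is true.

As $a_o=x_0\in F$, the circuit accepts $\zeta$.

Now suppose that $(*)$ fails, and let $Y\in D$. If $D\cap K\ne\emptyset$, the regime $K\setminus D$ covers $D$ by Claim 2. Otherwise, the regime $K\setminus\{x_0\}$ covers $D$ by Claims 2 and 3. Together with Claim 1, this shows that every rooted set is covered.

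**Claim 4.** *If $(*)$ holds, some rooted set is uncovered.*

By monotonicity, the circuit accepts some $\zeta$ with exactly one zero in each row $r$, say at $\ell_r$. Let $S=\{x_0,p_{1,\ell_1},\dots,p_{k,\ell_k}\}$. The set $A(S)$ omits only $S$ and the vertices $z_{r,\ell_r}$ and $u_{r,\ell_r}$. Its component $D$ containing $Y$ consists of:

- $Y$ and all the vertices $s_e$;
- the $p_{r,\ell}$ with $\ell<\ell_r$;
- the $z_{r,\ell}$ with $\ell\ne\ell_r$, and the $b_e$ of the true input wires.

For $r\in[k]$, the set $F_r:=D\cup\{p_{r,\ell}:\ell\ge\ell_r\}\cup\{x_r\}$ is a hedge for $D$.

Let $F_0$ be the component of $D\cup\{a_e,b_e:e\text{ true}\}$ that contains $D$. It contains $x_0$, because $o$ is true and $x_0\leftrightarrow Y$. By the construction of the gates, it contains $b_e$ for every true wire $e$. So each $a_e\in F_0$ has its child $b_e$ in $F_0$. Each $b_e\in F_0$ lies in $D$ or has its child $s_e$ in $D$. Hence $F_0$ is also a hedge for $D$.

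The $k+1$ sets $F_0\setminus D,\dots,F_k\setminus D$ are pairwise disjoint. A regime covering $D$ must therefore have at least $k+1$ features, and $\mathcal X$ has no such regime. This proves the claim and the theorem. □

**Proof of Corollary 1.** Algorithm 1 gives the upper bound. For the lower bound, apply the construction above to a 3-CNF formula on $\lambda$ variables, with $k=\max\{4,\lceil\sqrt\lambda\rceil\}$. The instance has length $L=2^{O(\sqrt\lambda)}$ and is built in time $2^{O(\sqrt\lambda)}$. An algorithm with running time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(\lambda)}$. Finally, NP-hardness or coNP-hardness, combined with the upper bound, would solve 3-SAT in quasi-polynomial time. Both conclusions contradict the ETH. □

### A.3. Proofs from Section 5

**Proof of Theorem 4.** A design that identifies $\phi$ covers all rooted sets, by Thm. 1. Applying Lemma 2 to a critical pair with $|\partial A|=\kappa$ gives $m^*(G)\ge2^\kappa$.

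For the upper bound, note that $\partial A$ covers every component $D$ of a rooted set $A$. Indeed, a directed path from outside $A$ to $D$ meets $\partial A$. A hedge avoiding $\partial A$ would therefore lie in $A$, contradicting the maximality of $D$.

Suppose the stated design left a rooted set uncovered. By Lemma 1, a maximal such set $A$ belongs to a critical pair. Then $\partial A$ is in the design and covers all components of $A$, a contradiction. All regimes of this design have size at most $\kappa$, which proves Eq. (4).

For sharpness of the lower bound, let the only edges be $j\to Y$ for all $n$ features and $j\leftrightarrow Y$ for $\kappa$ of them. The critical boundaries are exactly the subsets of these $\kappa$ features. So $\kappa(G)=\kappa$ and $m^*(G)=2^\kappa$.

For the last statement, consider first any graph in which every rooted set is connected. No regime covers two rooted sets $A,A'$ with $A'\not\subseteq A$, because it would avoid the hedge $A\cup A'$ for $A$. Hence $m^*(G)$ equals the number of rooted sets. Moreover, every pair $(A,A)$ is critical, since $A\cup\{j\}$ is a hedge for each $j\in\partial A$.

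Now take $\kappa$ disjoint directed paths into $Y$, each with $n/\kappa$ features, and add $j\leftrightarrow Y$ for every feature. There are $(n/\kappa+1)^\kappa$ rooted sets, all connected, and the largest boundary has size $\kappa$. The comparison follows from $\sum_{s\le\kappa}\binom ns\le(en/\kappa)^\kappa$. □

**Proof of Corollary 2.** Eq. (4) gives $\kappa\le\log_2m$. The design in Thm. 4 uses only regimes of size at most $\kappa$. □

**Details on Example 1.** In the first graph, the components of rooted sets are $\{Y\}$, $\{C_a,E_a\}$ and $\{E_a\}$. The regime $\emptyset$ covers the first two kinds, and $\{C_1,\dots,C_d\}$ covers the third. The pair $(A(\{C_1\}),\{E_1\})$ is critical, so Eq. (4) gives $\kappa=1$ and $m^*=2$. In the second graph, all $3^d$ rooted sets are connected and the largest boundary has size $d$. The proof of Thm. 4 gives $\kappa=d$ and $m^*=3^d$.

**Details on Remark 2.** Let $i$ be a parent of $Y$, and work with binary variables. By (A.2), $\phi_i$ is a polynomial in the parameters $q$. For each non-identifying design, the proof of Thm. 1 gives an uncovered set $D$ and a direction in $\mathcal E_D$ along which the derivative of $\phi_i$ is a nonzero polynomial.

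There are finitely many sets of regimes, so some small $q$ lies outside the zero sets of all these polynomials. By Lemma S.2, it and all nearby parameters arise from models. For any non-identifying design, a small step in the corresponding direction changes $\phi_i$. By Lemma S.3, it leaves the data unchanged. General domains are handled as in the proof of Thm. 1. □
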